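# State Complexity of Near-Optimal Analog to Digital Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a deterministic, time-invariant Analog to Digital Converter (ADC) needs in order to come within $\varepsilon$ of the optimal worst-case average intensity of the filtered error. We consider stable minimum-phase shaping filters, uniform alphabets with sufficient range and step at most the input range, and convex costs such as $|q|^p$, $p\ge1$. Up to a power of $\log(1/\varepsilon)$, the answer is the size of an optimal codebook for a Bernoulli convolution determined by the zeros of the filter. For all-pole filters the answer is bounded, of order $\log\log(1/\varepsilon)$, or of order $\log(1/\varepsilon)$ for the costs $|q|^p$, according to an explicit test. In particular, a finite automaton can be exactly optimal. Any zero away from the origin forces polynomial growth, with an exponent that can depend on the arithmetic nature of the zero.

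## I. INTRODUCTION AND MOTIVATION

A noise-shaping Analog to Digital Converter (ADC) improves on a plain quantizer by remembering its past errors. In a Delta-Sigma Modulator (DSM) this memory is the real-valued state of a linear loop filter. This paper is about how much of that memory is needed.

Osqui, Megretski and Roozbehani [2], [3] judge an ADC by the worst-case time average of its error after a shaping filter. Osqui and Megretski [1] solved the resulting design problem for uniform alphabets of sufficient range. Their optimal ADC runs an exact copy of the shaping filter and rounds greedily, so it has a continuum of states. If the filter is stable and of order $m$, rounding the state to a uniform grid gives a converter with $O(\varepsilon^{-m})$ states that loses at most $\varepsilon$. We know of no better construction in the literature, and of no lower bound.

In signal processing, optimal DSM design usually concerns the choice of loop filter [4], [5]. In control, finite-state models of dynamical systems are studied in [6], [7], and the grid construction above is of the type used in [7]. The closest questions to ours are those of Fagnani and Zampieri [8], who trade the complexity of a quantized stabilizing controller against its speed, and of Meron and Feder [9], who bound the worst-case regret of finite-state predictors. The golden ratio, which appears in one of our examples, enters converter design for the different purpose of robustness in [10].

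We determine the required number of states, up to logarithmic factors, for every stable filter and finite alphabet covered by [1], under a convexity and local smoothness assumption on the cost. The growth exponent depends only on the zeros of the filter, and not on its poles or on the cost. For all-pole filters and the costs $|q|^p$ we find the exact order of growth. For these costs we also identify all cases in which the copy of the filter can be replaced by a finite automaton at no loss.

### Notation and Terminology

- We write $\ell=\log(1/\varepsilon)$. Asymptotic statements refer to $\varepsilon\to0$ with the filter, alphabet and cost fixed. Implied constants may depend on these data.
- *Fair signs* are independent random variables, each uniform on $\{-1,1\}$.
- A filter is *all-pole* if it has no zero in $\mathbb C\setminus\{0\}$.

## II. PROBLEM FORMULATION

The alphabet and the performance measure are those of [1]. The constraint on memory is new.

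### A. Finite-State Analog to Digital Converters

Fix $\delta\in(0,2]$ and $M\in\mathbb N$, and let $U_M=\{k\delta: k\in\mathbb Z,\ |k|\le M\}$. A finite-state ADC $\Psi$ consists of a finite set $S$, an initial state $s[0]\in S$, and a recursion
$$u[n]=K(s[n],r[n])\in U_M,\qquad s[n+1]=\tau(s[n],r[n])\in S,$$
with inputs $r[n]\in[-1,1]$. The maps $K$ and $\tau$ are arbitrary. Thus the current sample may be processed with unlimited precision, and we count only what is carried to the next sample.

### B. The Shaping Filter

Let $G$ be a real rational transfer function such that $\kappa=\lim_{z\to\infty}zG(z)$ is finite and nonzero. (In [1], $\kappa$ is denoted $CB$.) Define $H$, $g_j$, $h_j$ and $\Gamma$ by
$$\frac{zG(z)}{\kappa}=1+H(z)=\sum_{j\ge0}g_jz^{-j},\qquad \frac1{1+H(z)}=\sum_{j\ge0}h_jz^{-j},\qquad \Gamma=\sum_{j\ge1}|g_j|.$$
We exclude $H=0$, for which a memoryless quantizer is optimal.

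### C. ADC Performance Measure

Let $q$ be the response of $G$, initially at rest, to $r-u$. The performance of $\Psi$ is
$$\mathcal J(\Psi)=\sup_r\ \limsup_{t\to\infty}\frac1t\sum_{n<t}\phi(q[n]).$$
Put $a=|\kappa|\delta/2$. We make three assumptions.

- **(A1)** All poles and zeros of $G$ lie in the open unit disc.
- **(A2)** $M\delta+\frac\delta2>1+\frac\delta2\sum_{j\ge1}|h_j|$.
- **(A3)** The cost $\phi:\mathbb R\to[0,\infty)$ is even and convex, is $C^2$ near $a$, and has $\phi'(a)>0$.

For finite $M$, the hypothesis of [1, Theorem 1] implies both (A2) and the condition on the zeros. The condition on the poles is unavoidable, as Remark 3 shows.

### D. Memory Optimization

By the argument of [1], no causal ADC with outputs in $\delta\mathbb Z$ has $\mathcal J<\phi(a)$. The greedy ADC attains $\phi(a)$ when it never saturates, which (A2) guarantees. We study
$$N(\varepsilon)=\min\{|S|:\ \mathcal J(\Psi)\le\phi(a)+\varepsilon\},$$
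with $\min\emptyset=\infty$.

## III. OUR APPROACH

Let $(A,B,C)$ be a minimal realization of $H$, of dimension $m$, and put $F=A-BC$. The eigenvalues of $A$ and $F$ are the poles and zeros of $zG(z)$, respectively. With $w_n=(r[n]-u[n])/\delta$ and $y_n=q[n+1]/(\kappa\delta)$, the filter is
$$x_{n+1}=Ax_n+Bw_n=Fx_n+By_n,\qquad y_n=Cx_n+w_n,\qquad x_0=0.\tag{1}$$

The following informal picture guides the proofs. A worst-case input stays next to a decision threshold of the ADC, so that $y_n\approx\pm\frac12$, and it chooses the sign by choosing a side. A threshold misplaced by $\Delta$ raises $|y_n|$ by $|\Delta|$ on one side and lowers it by $|\Delta|$ on the other. The input can therefore use fair signs at no expected loss, and then exploit whatever error it finds.

Under fair signs, the stationary distribution of the state in (1) is
$$\mu=\text{the law of }\ \tfrac12\sum_{j\ge0}\sigma_jF^jB,\qquad \sigma_j\text{ fair signs}.\tag{2}$$
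This is a vector Bernoulli convolution. A good ADC must describe a $\mu$-distributed state accurately on average.

Conversely, an input that moves away from the thresholds gives up cost in proportion to the distance, and this pays for a coarser description of the state. An input that steers toward states of small $\mu$-probability can be charged for doing so by shifting the thresholds. We certify this with a storage function in the sense of Willems [11]. The graded grids we use are of Whitney type, and in one dimension they resemble the logarithmic quantizers of Elia and Mitter [12].

## IV. MAIN RESULT

Define
$$n_\mu(\eta)=\min\Big\{|Z|:\ Z\subset\mathbb R^m,\ \int\operatorname{dist}(x,Z)\,d\mu(x)\le\eta\Big\}.$$
This is the codebook size needed for mean error $\eta$. Its growth exponent is the quantization dimension of order one [13].

**Theorem 1.** *Assume (A1)–(A3). There are constants $c,c'>0$ such that, for all sufficiently small $\varepsilon>0$,*
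$$n_\mu(c\,\varepsilon\ell)\ \le\ N(\varepsilon)\ \le\ c'\,\ell^{\,m+1}\,n_\mu(c\,\varepsilon\ell).$$

For all-pole filters, $\mu$ has finite support and the logarithms become the main term. The next theorem resolves them.

**Theorem 2.** *Assume (A1)–(A3), and let $G$ be all-pole.*

*(a) If $\Gamma<1$, or if $\Gamma=1$ and $\phi$ is affine near $a$, then $N(0)<\infty$. If $\phi(q)=|q|$ and $\Gamma\le1$, then $N(0)\le2^m$.*

*(b) If $\Gamma=1$ and $\phi''(a)>0$, then $N(\varepsilon)=\Theta(\log\log(1/\varepsilon))$.*

*(c) If $\Gamma>1$, then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

For the remaining filters, let $\underline D$ and $\overline D$ be the lower and upper limits of $\log N(\varepsilon)/\log(1/\varepsilon)$, and write $D$ when they agree. Let $\nu_\lambda$ be the law of $\sum_{j\ge0}\sigma_j\lambda^j$, and let $\dim\nu_\lambda$ be its Hausdorff dimension.

**Theorem 3.** *Assume (A1)–(A3), and let the largest modulus $\lambda$ of a zero of $G$ be positive. Then $\underline D$ and $\overline D$ depend only on the nonzero zeros of $G$, counted with multiplicity, and the following hold.*

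*(a) We have $0<\underline D\le\overline D\le\log2/\log(1/\lambda)$. If $\lambda<\frac12$, then $D=\log2/\log(1/\lambda)$.*

*(b) Suppose the nonzero zeros are simple and equal to $\lambda_1>\dots>\lambda_d>0$, and none is a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. Let $k\in\{0,\dots,d\}$ be maximal with $\lambda_1\cdots\lambda_k\ge\frac12$. Then $D=d$ if $k=d$, and otherwise*
$$D=k+\frac{\log(2\lambda_1\cdots\lambda_k)}{\log(1/\lambda_{k+1})}.$$

*(c) Suppose there is exactly one nonzero zero, it is simple, and $\lambda>\frac12$. Then $D$ exists and is the quantization dimension of order one of $\nu_\lambda$. If $\dim\nu_\lambda=1$, then $D=1$, and otherwise $D<1$. In particular, $D=1$ for rational or transcendental $\lambda$, and $D<1$ when $1/\lambda$ is a Pisot number.*

The proofs are given in the Appendix.

**Remark 1.** Under (A1) and (A2), with $\phi(q)=|q|^p$, an exactly optimal finite-state ADC exists if and only if $G$ is all-pole and either $\Gamma<1$, or $\Gamma=p=1$. This follows from Theorems 2 and 3(a).

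**Remark 2.** The leaky integrator $G(z)=1/(z-b)$ has $\Gamma=|b|/(1-|b|)$. For $\phi(q)=|q|$ and $|b|\le\frac12$, the following ADC with two states $s=\pm1$ is optimal among all causal ADCs. Here $Q$ rounds to a nearest level:
$$u[n]=Q\big(r[n]+\tfrac{b\delta}2s[n]\big),\qquad s[n+1]=\operatorname{sgn}\big(r[n]+\tfrac{b\delta}2s[n]-u[n]\big).$$
The table lists examples for $\phi(q)=q^2$, assuming (A2). All have $m=1$, so a uniform grid would use order $1/\varepsilon$ states in each case.

| $G(z)$ | Parameter | $N(\varepsilon)$ |
|---|---|---|
| $1/(z-b)$ | $0<b<1/2$ | bounded |
| $1/(z-b)$ | $b=1/2$ | $\Theta(\log\log(1/\varepsilon))$ |
| $1/(z-b)$ | $1/2<b<1$ | $\Theta(\log(1/\varepsilon))$ |
| $(z-\lambda)/z^2$ | $\lambda=1/4$ | $\varepsilon^{-1/2+o(1)}$ |
| $(z-\lambda)/z^2$ | $\lambda=0.618$ | $\varepsilon^{-1+o(1)}$ |
| $(z-\lambda)/z^2$ | $\lambda=(\sqrt5-1)/2$ | $\varepsilon^{-D+o(1)}$ with $0<D<1$ |

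**Remark 3.** If $G$ has a pole of modulus at least one and (A3) holds, then every finite-state ADC has $\mathcal J=\infty$. This is proved at the end of the Appendix.

## V. CONCLUSION

Under (A1)–(A3), the memory of a near-optimal ADC is governed by an average-case quantization problem, although both the converter and its performance measure are deterministic. The distribution to be quantized is that of the zero dynamics driven by fair signs. An all-pole filter of any order needs only $\log_2\log(1/\varepsilon)+O(1)$ bits of memory, while one nonzero zero raises the requirement to order $\log(1/\varepsilon)$ bits.

We have not determined the correct power of the logarithm in Theorem 1. Theorem 2 also leaves out the case where $\Gamma=1$ and $\phi''(a)=0$ but $\phi$ is not affine near $a$.

## VI. APPENDIX

### Normalization

We divide inputs and outputs by $\delta$. Then $r_n\in[-R,R]$ with $R=1/\delta\ge\frac12$, the output $u_n$ is an integer with $|u_n|\le M$, and $w_n=r_n-u_n$. Assumption (A2) becomes
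$$R+\tfrac12+\tfrac12\sum_{j\ge1}|h_j|<M+1.\tag{3}$$
For $j\ge1$ we have $g_j=CA^{j-1}B$ and $h_j=-CF^{j-1}B$.

Put $\psi(y)=(\phi(2ay)-\phi(a))/(2a\phi'(a))$. This function is even, convex and nondecreasing on $[0,\infty)$, with $\psi(0)<0$, $\psi(\frac12)=0$ and $\psi'(\frac12)=1$. For some $\chi\ge0$,
$$\psi(\tfrac12+e)\ge e\ \text{ for all }e,\qquad \psi(\tfrac12+e)\le e+\chi e^2\ \text{ for small }|e|.\tag{4}$$
We take $\chi=0$ if $\phi$ is affine near $a$. The *excess* of an ADC is $\sup_r\limsup_t\frac1t\sum_{n<t}\psi(y_n)$, a fixed positive multiple of $\mathcal J-\phi(a)$. From now on $\varepsilon$ is a bound on the excess.

Choose $\alpha\in(0,1)$ and a norm on $\mathbb R^m$ with $\|F\|\le\alpha$ and $\|B\|=1$. Set
$$L=\frac1{1-\alpha},\qquad T=\Big\lceil\frac{\ell}{\log(1/\alpha)}\Big\rceil,$$
so that $\alpha^T\le\varepsilon$. We prove the lower bound of Theorem 1 for all large $c$ and the upper bound for every $c>0$. The changes of scale and norm therefore do not affect its statement.

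### A Lemma on Arbitrary Finite-State ADCs

Fix a finite-state ADC with excess at most $\varepsilon>0$. A *configuration* is a pair $(x,s)$ of filter and ADC states. It has *credit* $v$ if every input word of every finite length $t$, applied from that configuration, gives
$$\sum_{n<t}\psi(y_n)\le v+2t\varepsilon.$$

For each $s$, the set $\{r-K(s,r):|r|\le R\}$ meets every coset of $\mathbb Z$, so its diameter is at least one. Choose inputs $r^\pm(s)$ whose errors $w^\pm(s)$ satisfy $w^+(s)-w^-(s)\ge1-\varepsilon$. A sequence of signs then drives the ADC through $r_n=r^{\sigma_n}(s_n)$. Along such a run define
$$e_n^\pm=\pm\big(Cx_n+w^\pm(s_n)\big)-\tfrac12,\qquad e_n=e_n^{\sigma_n},\qquad b_n=\max(|e_n^+|,|e_n^-|).$$
The numbers $e_n^\pm$ and $b_n$ depend only on the starting configuration and on $\sigma_0,\dots,\sigma_{n-1}$. Moreover,
$$y_n=\sigma_n(\tfrac12+e_n),\qquad \psi(y_n)\ge e_n,\qquad e_n^++e_n^-\ge-\varepsilon.\tag{5}$$

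**Lemma 1.** *(i) Some reachable configuration has credit $0$.*

*(ii) If fair signs are applied from a configuration with credit $v$, then $\mathbb E\,b_n\le v+3(n+1)\varepsilon$ for all $n\ge0$.*

*Proof.* (i) Otherwise every reachable configuration admits a nonempty word with average cost above $2\varepsilon$. Concatenating such words gives an input with upper average cost at least $2\varepsilon$, a contradiction.

(ii) Use fair signs before time $n$, and at time $n$ use the sign that maximizes $e_n^\pm$. By (5), each of the first $n$ steps has expected cost at least $-\varepsilon/2$. The last step has cost at least $\max(e_n^+,e_n^-)\ge b_n-\varepsilon$. Hence $\mathbb E\,b_n-\varepsilon-n\varepsilon/2\le v+2(n+1)\varepsilon$. ∎

### Proof of Theorem 1

**Lower bound.** Apply fair signs from a reachable configuration $(x_0,s_0)$ with credit $0$. Since $A$ is stable and $|w_n|\le R+M$, we have $\|x_0\|=O(1)$, uniformly over all ADCs. By (1) and (5),
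$$x_T=F^Tx_0+\sum_{j=0}^{T-1}F^{T-1-j}B\,\sigma_j(\tfrac12+e_j).$$
Extend the fair signs to negative times and put $X=\frac12\sum_{j\le T-1}\sigma_jF^{T-1-j}B$. Then $X$ has law $\mu$, and Lemma 1 gives
$$\mathbb E\|x_T-X\|=O(T\varepsilon).\tag{6}$$

We next show that the ADC state nearly determines $x_T$. Apply the word $+\cdots+$ from any configuration $(x,s)$. The resulting errors $w_i$ depend only on $s$, so $e_i^+-CA^ix$ depends only on $s$. The observability matrix of $(A,C)$ is invertible. Hence there is a point $z(s)\in\mathbb R^m$ such that along this word
$$e_i^+=CA^i(x-z(s)),\qquad 0\le i<m.$$

In the random run, the event $\sigma_T=\dots=\sigma_{T+i-1}=+1$ has probability $2^{-i}$ and is independent of $(x_T,s_T)$. Therefore
$$\mathbb E\,|CA^i(x_T-z(s_T))|\le2^i\,\mathbb E\,b_{T+i}=O(T\varepsilon),\qquad 0\le i<m.$$
Observability and (6) give $\mathbb E\|X-z(s_T)\|=O(\varepsilon\ell)$. The set $z(S)$ is thus a codebook for $\mu$, and $|S|\ge n_\mu(c\varepsilon\ell)$ for all large $c$.

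**Upper bound.** Fix $c>0$ and put $\eta=c\varepsilon\ell$. For small $\varepsilon$ we have $\eta\ge\varepsilon$. Take a codebook $Z$ of size $n_\mu(\eta)$ with mean error at most $\eta$, and define
$$\rho(x)=\min\{1,\ \varepsilon+\operatorname{dist}(x,Z)\},\qquad \Omega=\{x:\|x\|\le2L\}.$$
The function $\rho$ is 1-Lipschitz and $\int\rho\,d\mu\le2\eta$. Let $\theta\in(0,1)$ be a small constant, and put $\gamma=\theta/T$. Implied constants below are independent of $\theta$.

*Step 1: a storage function.* Write $x^\pm=Fx\pm B/2$, and define
$$Pf(x)=\frac{f(x^+)+f(x^-)}2,\qquad \nabla f(x)=\frac{f(x^+)-f(x^-)}2,\qquad \mathcal Bf=Pf+\frac{|\nabla f|}T.$$
The value $\mathcal Bf(x)$ is the maximum of two fixed convex combinations of $f(x^+)$ and $f(x^-)$. So $\mathcal B$ is subadditive and positively homogeneous, and it multiplies Lipschitz constants by at most $\alpha$. Also $0\le\mathcal Bf\le(1+1/T)Pf$ when $f\ge0$.

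Comparing the first $T$ terms of (2) with the whole series, we obtain, on $\Omega$,
$$\mathcal B^T\rho\le3P^T\rho\le3\Big(\int\rho\,d\mu+3L\alpha^T\Big)\le15L\eta.$$
Let $V=\gamma\sum_{j<T}\mathcal B^j\rho$. Then $0\le V\le1$, the function $V$ is $\gamma L$-Lipschitz, and subadditivity gives
$$\mathcal BV\le V-\gamma\rho+15L\gamma\eta\quad\text{on }\Omega.\tag{7}$$

*Step 2: shifted thresholds.* Fix $x$ and put $\Delta=\nabla V(x)$, so $|\Delta|\le\gamma L/2$. Let $I(x)=(-\frac12-\Delta,\ \frac12-\Delta]$. We claim that, for small $\theta$,
$$\psi(y)+V(Fx+By)\le\mathcal BV(x)\qquad\text{for all }y\in I(x).\tag{8}$$

Let $y^*$ be the endpoint of $I(x)$ on the same side of zero as $y$. Convexity gives
$$\psi(y^*)-\psi(y)\ge|y^*-y|\,\frac{\psi(y^*)-\psi(0)}{|y^*|}.$$
As $\gamma\to0$ the last fraction tends to $-2\psi(0)>0$, so for small $\theta$ it exceeds the Lipschitz constant of $V$. It is therefore enough to check (8) at the endpoints $\pm\frac12-\Delta$.

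Since $V(x^\pm)=PV(x)\pm\Delta$, inequality (4) bounds the left side of (8) at these points by
$$(\mp\Delta+\chi\Delta^2)+(PV(x)\pm\Delta+\gamma L|\Delta|)\le PV(x)+(1+\chi)\gamma L|\Delta|.$$
This is at most $\mathcal BV(x)$ once $(1+\chi)\theta L\le1$.

*Step 3: the state set.* For each integer $k\ge0$ with $2^k\varepsilon\le1$, let
$$\Omega_k=\{x\in\Omega:2^k\varepsilon\le\rho(x)<2^{k+1}\varepsilon\}.$$
Choose a maximal $\theta\gamma2^k\varepsilon$-separated subset of each $\Omega_k$. Let $S$ be the union of these subsets and $\{0\}$.

If $2^{k+1}\varepsilon\le1$, then $\Omega_k$ is covered by $|Z|$ balls of radius $2^{k+1}\varepsilon$. Otherwise it lies in the ball $\Omega$, whose radius is at most $4L2^k\varepsilon$. Comparing volumes gives
$$|S|=O\big((\theta\gamma)^{-m}\ell\,|Z|\big).\tag{9}$$
By maximality, there is a map $\pi:\Omega\to S$ that preserves each $\Omega_k$ and satisfies
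$$\|x-\pi(x)\|\le\theta\gamma\,\rho(\pi(x)).\tag{10}$$

*Step 4: the converter.* Start at $\hat x_0=0$. Given $\hat x_n\in S$ and $r_n$, let $u_n$ be the unique integer for which
$$\hat y_n:=C\hat x_n+r_n-u_n\in I(\hat x_n),$$
and set $\hat x_{n+1}=\pi(F\hat x_n+B\hat y_n)$. This is well defined because $|\hat y_n|\le1$ and $2L\alpha+1\le2L$.

Let $\xi_n=\hat x_{n+1}-F\hat x_n-B\hat y_n$. By (10), $\|\xi_n\|\le\theta\gamma\rho(\hat x_{n+1})\le\gamma$. Iterating the recursion gives $|C\hat x_n|\le\frac12\sum_{j\ge1}|h_j|+O(\gamma)$. For small $\theta$, (3) then gives $|u_n|<M+1$, so $|u_n|\le M$. After unreachable states are discarded, this is a valid ADC.

We also have $\hat x_{n+1}=A\hat x_n+Bw_n+\xi_n$, and hence
$$\hat y_n-y_n=\sum_{j<n}CA^{n-1-j}\xi_j.$$
Since $A$ is stable and $\psi$ is Lipschitz on bounded sets,
$$\sum_{n<t}\psi(y_n)\le\sum_{n<t}\psi(\hat y_n)+O(1)\sum_{n<t}\|\xi_n\|.$$
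By (7) and (8),
$$\psi(\hat y_n)+V(\hat x_{n+1})-V(\hat x_n)\le-\gamma\rho(\hat x_n)+15L\gamma\eta+\gamma L\|\xi_n\|.$$
Summing over $n$, we obtain
$$\sum_{n<t}\psi(y_n)\le O(1)+15L\gamma\eta\,t-\gamma(1-O(\theta))\sum_{n<t}\rho(\hat x_n).$$

For small $\theta$ the last term can be dropped. Also $\gamma\eta\le\theta c\varepsilon\log(1/\alpha)$. A sufficiently small $\theta$, independent of $\varepsilon$, therefore makes the excess at most $\varepsilon$. With this $\theta$ fixed, (9) gives $|S|\le c'\ell^{m+1}n_\mu(\eta)$. ∎

### Proof of Theorem 2

**Upper bounds.** Here $F$ is nilpotent, so the filter is $y_n+\sum_{i=1}^mh_iy_{n-i}=w_n$. One construction serves all three cases.

Take a small constant $\theta\in(0,\frac14)$ and levels $\theta=\omega_0>\dots>\omega_k>0$ with $\omega_{i+1}\le\omega_i/(1+\theta)$. Put
$$\mathcal D=\{0,\tfrac12,\omega_0,\dots,\omega_k\}\cup\{\theta+i\theta^2: i\in\mathbb N,\ \theta+i\theta^2\le\tfrac12\}.$$
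The ADC is a shift register with $m$ cells. Each cell holds a number $\pm(\frac12-d)$, where $d\in\mathcal D$ is called its *deficit*. All cells initially hold $0$. At time $n$, with contents $v_{n,1},\dots,v_{n,m}$, the ADC does the following.

1. It chooses an integer $u_n$ such that $z_n=w_n-\sum_ih_iv_{n,i}$ satisfies $|z_n|\le\frac12$. By (3), $|u_n|\le M$.
2. It finds the largest $\hat d_n\in\mathcal D$ with $\hat d_n\le\frac12-|z_n|$, and shifts in $\hat y_n=\operatorname{sgn}(z_n)(\frac12-\hat d_n)$. Here $\operatorname{sgn}0=1$.
3. With $d^*$ the largest deficit now in the register, it resets to zero every deficit below $\theta\min(\theta,d^*)$, keeping the signs.

After the third operation, all nonzero deficits lie in $\mathcal D\cap[\theta\min(\theta,d^*),d^*]$. The size of this set is bounded in terms of $\theta$ alone. For fixed $\theta$ the ADC thus has $O(k+1)$ states.

In the cost estimate, implied constants are independent of $\theta$ and $k$. For $n<0$ put $\hat y_n=0$ and $\hat d_n=\frac12$. Let $d_n=\min(\hat d_n,\theta)$, and for $n\ge0$ define
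$$\xi_n=z_n-\hat y_n,\qquad f_n=\sum_{i=1}^mh_i(v_{n,i}-\hat y_{n-i}).$$
Both sequences are taken to be zero for $n<0$. Then $|\xi_n|\le\theta$ and $|z_n|\le\frac12-d_n-|\xi_n|$. Since $\hat y_n+\sum_ih_i\hat y_{n-i}=w_n-\xi_n-f_n$, we have
$$y_n=z_n+\sum_{j\ge1}g_j\xi_{n-j}+(g*f)_n.\tag{11}$$

A cell differs from the value shifted into it only after a reset. In that case $|v_{n,i}-\hat y_{n-i}|\le\theta d_{n'}$ for some $n'$ with $n-2m<n'<n$. Thus $\Phi_n=|(g*f)_n|$ satisfies
$$\Phi_n=O(\theta^2),\qquad \sum_{n<t}\Phi_n\le O(1)+O(\theta)\sum_{0\le n<t}d_n.$$

Put $E_n=\sum_{j\ge1}|g_j||\xi_{n-j}|$. By (11),
$$|y_n|\le\tfrac12+(E_n-|\xi_n|+\Phi_n-d_n),$$
and the bracket is $O(\theta)$. Young's inequality gives $\sum_{n<t}E_n\le\Gamma\sum_{n<t}|\xi_n|$ and $\sum_{n<t}E_n^2\le\Gamma^2\sum_{n<t}\xi_n^2$. We apply (4), bound the square of the bracket by four times the sum of the squares of its terms, and use $d_n^2\le\theta d_n$. For small $\theta$ this yields
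$$\sum_{n<t}\psi(y_n)\le O(1)+\sum_{0\le n<t}\Big[(\Gamma-1)|\xi_n|+4\chi(1+\Gamma^2)\xi_n^2-\tfrac12d_n\Big].\tag{12}$$

*Case (a).* Take $k=0$. If $\Gamma<1$, each summand in (12) is nonpositive for small $\theta$, because $|\xi_n|\le\theta$. If $\Gamma=1$ and $\chi=0$, the same conclusion is immediate.

For $\phi(q)=|q|$ we have $\psi(y)=|y|-\frac12$, and we can instead take $\mathcal D=\{0\}$ with all cells initially $\frac12$. There are $2^m$ states and no resets. Identity (11) holds with $f_n=0$ for $n\ge m$, and $|z_n|=\frac12-|\xi_n|$. Hence $\sum_{n<t}\psi(y_n)\le O(1)+(\Gamma-1)\sum_{n<t}|\xi_n|$, which is bounded above when $\Gamma\le1$.

*Case (b).* Take $\omega_{i+1}=\omega_i^{3/2}$ until $\omega_k\le\varepsilon$, so $k=O(\log\ell)$. If $d_n=0$, then $|\xi_n|\le\varepsilon$. Otherwise $|\xi_n|\le d_n^{2/3}$, so $\xi_n^2\le\theta^{1/3}d_n$. For small $\theta$, (12) gives excess $O(\varepsilon)$.

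*Case (c).* Take $\omega_{i+1}=\omega_i/(1+\theta)$ until $\omega_k\le\varepsilon$, so $k=O(\ell)$ for fixed $\theta$. Now either $|\xi_n|\le\varepsilon$ or $|\xi_n|\le\theta d_n$. Again (12) gives excess $O(\varepsilon)$.

Rescaling $\varepsilon$ by a constant completes the upper bounds.

**Lower bounds.** Take an ADC with excess at most $\varepsilon$, and a configuration $(x,s)$ with credit $0$. Fix a small constant $\bar d\le\frac14$.

For each $d\in(2\varepsilon,\bar d]$, choose an input with $Cx+r\equiv\frac12-d\pmod1$. The output must be $y=\frac12-d$. Indeed, every other number in this coset has modulus at least $\frac12+d$, and so has cost at least $d>2\varepsilon$. The next configuration is
$$\big(Fx+B(\tfrac12-d),\ s(d)\big)$$
for some state $s(d)$. It has credit $2\varepsilon-\psi(\frac12-d)$, which is at most $2d$.

Suppose $s(d)=s(d')$ with $d<d'$. Apply the signs $\sigma_n=-\operatorname{sgn}g_{n+1}$ from both configurations. The inputs and ADC outputs agree in the two runs, while the initial filter states differ by $-B(d'-d)$. Marking the second run with primes, we get
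$$e_n'=e_n+|g_{n+1}|(d'-d).$$
Each sign word of length $n$ has probability $2^{-n}$. Lemma 1, applied to the first run, therefore gives
$$|e_n|\le2^n\big(2d+3(n+1)\varepsilon\big)\le4^{n+1}d.$$
The credit of the second run gives, for every $J\ge1$,
$$\sum_{n<J}e_n'\le-\psi(\tfrac12-d')+2(J+1)\varepsilon.$$
With $\Gamma_J=\sum_{j=1}^J|g_j|$, these estimates combine to give
$$\Gamma_Jd'+\psi(\tfrac12-d')\le O(4^J)\,d.\tag{13}$$

In case (c), fix $J$ with $\Gamma_J>1$. By (4), the left side of (13) is at least $(\Gamma_J-1)d'$. So $d'\le c_1d$ for a constant $c_1>1$. The numbers $\bar d(2c_1)^{-i}$ that exceed $2\varepsilon$ thus lead to distinct states, and $|S|=\Omega(\ell)$.

In case (b), choose $\bar d$ and $c_2>0$ so that $\psi(\frac12-d')\ge-d'+c_2d'^2$ for $0<d'\le\bar d$. Since $1-\Gamma_J$ decays exponentially, some $J=O(\log(1/d'))$ satisfies $1-\Gamma_J\le c_2d'/2$. The left side of (13) is then at least $c_2d'^2/2$. It follows that $d\ge(d')^{c_3}$ for a constant $c_3>1$. The numbers $\bar d^{\,(2c_3)^i}$ that exceed $2\varepsilon$ lead to distinct states, and $|S|=\Omega(\log\ell)$. ∎

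### Proof of Theorem 3

We use the following results from the literature. A measure $\nu$ is *exact dimensional* of dimension $s$ if $\log\nu(\mathrm{Ball}(x,t))/\log t\to s$ as $t\to0$, for $\nu$-almost every $x$.

- **(R1)** For $\lambda_1,\dots,\lambda_d$ as in (b), the law of $\sum_j\sigma_j(\lambda_1^j,\dots,\lambda_d^j)$ is exact dimensional, and its dimension is the value given for $D$ in (b). This is due to Rapaport and Ren [14, Theorem 1.1].
- **(R2)** The quantization dimension of order one of a self-similar measure exists as a limit, with no separation assumption. This is due to Kesseböhmer, Niemann and Zhu [15, Corollary 1.12].
- **(R3)** For $\lambda\in(\frac12,1)$, the measure $\nu_\lambda$ is exact dimensional [16]. Its dimension is $1$ for transcendental $\lambda$ (Varjú [17]). For algebraic $\lambda$ it is $\min\{1,\mathsf h_\lambda/\log(1/\lambda)\}$, where $\mathsf h_\lambda=\lim_k\frac1k\mathrm{Ent}(\sum_{j<k}\sigma_j\lambda^j)$ and $\mathrm{Ent}$ is Shannon entropy (Hochman [18], as stated in [17, Theorem 8]). The dimension is less than $1$ when $1/\lambda$ is Pisot (Garsia [19]; see [17]).

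**Reduction to the nonzero zeros.** By Theorem 1, $\underline D$ and $\overline D$ are the lower and upper limits of $\log n_\mu(\eta)/\log(1/\eta)$. These limits are invariant under linear changes of coordinates.

Split $F$ into a nilpotent block and an invertible block. The component of (2) in the nilpotent block takes at most $2^m$ values. Codebooks can be projected to the invertible block, or extended from it by taking a product with these values, so deleting this component changes neither limit. The remaining single-input pair is controllable, because $(F,B)$ is. It is therefore determined up to similarity by its characteristic polynomial. This proves the first assertion.

When the nonzero zeros are real and simple, we can diagonalize and rescale the coordinates. The remaining measure is then the one in (R1) in case (b). In case (c) it is $\nu_\lambda$, since the sign of the zero can be absorbed into the fair signs.

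**A lower bound for codebooks.** Suppose that $\nu(E)\ge\frac34$ and $\nu(\mathrm{Ball}(x,t))=O(t^s)$ uniformly for $x\in E$. If $Z$ has mean error at most $\eta$, the balls of radius $2\eta$ about $Z$ carry mass at least $\frac12$. Those that meet $E$ carry mass at least $\frac14$, and each of them has mass $O(\eta^s)$. Thus
$$n_\nu(\eta)=\Omega(\eta^{-s}).\tag{14}$$
By Egorov's theorem, (14) applies to an exact dimensional measure for every $s$ below its dimension.

**(a)** Truncating (2) after $n$ terms gives at most $2^n$ points, with error at most $\lambda^{n+o(n)}$. This proves the upper bound.

For the lower bound, let $\zeta$ be an eigenvalue of $F$ with $|\zeta|=\lambda$. By controllability, a left eigenvector for $\zeta$ does not annihilate $B$. Hence the law $\nu$ of $\sum_j\sigma_j\zeta^j$ is a linear image of $\mu$.

Choose $k\ge1$ with $\lambda^k<\frac12$, and condition on all $\sigma_j$ with $k\nmid j$. Two sign sequences that first differ at index $ki$ give sums at distance at least
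$$2\lambda^{ki}\Big(1-\frac{\lambda^k}{1-\lambda^k}\Big)>0.$$
A disc of smaller diameter therefore has mass at most $2^{-i}$. So (14) holds with $s=\log2/(k\log(1/\lambda))$, and $\underline D\ge s$. If $\lambda<\frac12$, we can take $k=1$.

**(b)** The lower bound follows from (R1) and (14). A uniform grid gives $\overline D\le d$.

If $k<d$, cover the support by $2^n$ boxes with sides $O(\lambda_1^n),\dots,O(\lambda_d^n)$. Each box is covered by $O\big(\prod_{i\le k}(\lambda_i/\lambda_{k+1})^n\big)$ cubes of side $\lambda_{k+1}^n$. Their centers form a codebook with the stated exponent.

**(c)** The limit $D$ exists by (R2), and $\dim\nu_\lambda\le D\le1$ by (14) and the uniform grid. This settles the case $\dim\nu_\lambda=1$. Rational $\lambda$ is also covered by (b), through the rational root theorem.

Now suppose $\dim\nu_\lambda<1$. By (R3), there are $k\ge1$ and $s<1$ such that $Y=\sum_{j<k}\sigma_j\lambda^j$ has entropy less than $sk\log(1/\lambda)$. The measure $\nu_\lambda$ is the law of $\sum_i\lambda^{ki}Y_i$, where the $Y_i$ are independent copies of $Y$.

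Put $t=\lambda^{kn}$, and call a value of $(Y_0,\dots,Y_{n-1})$ *typical* if its probability is at least $t^s$. There are at most $t^{-s}$ typical values. Let $p_Y$ be the mass function of $Y$. Hoeffding's inequality, applied to the bounded variables $-\log p_Y(Y_i)$, shows that the other values have total probability at most $t^\beta$. Here $\beta\in(0,1)$ is independent of $n$.

Form a codebook from the partial sums of the typical values, together with a grid of spacing $t^{1-\beta}$ covering the support. Its mean error is $O(t)+t^\beta t^{1-\beta}=O(t)$, and its size is $O(t^{-s}+t^{-(1-\beta)})$. Hence $D\le\max(s,1-\beta)<1$. ∎

### Proof of Remark 3

Suppose the excess is at most some finite $\varepsilon>0$. Lemma 1(i) does not use stability, so some configuration has credit $0$.

Since $S$ and $U_M$ are finite, each state has two distinct inputs with the same output and the same successor. Fix such a pair for every state, and choose between its members by fair signs. The sequence of ADC states is then deterministic. We get $w_n=\bar w_n+\sigma_n\beta_n$, with deterministic $\bar w_n$ and $\beta_n$, and $\beta_n\ge\beta>0$.

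By symmetry and Khinchine's inequality,
$$\mathbb E|y_n|\ge\frac\beta{\sqrt2}\Big(\sum_{j\le n}g_j^2\Big)^{1/2}.$$
A pole of modulus at least one makes the right side tend to infinity. Since $\psi(y)\ge|y|-\frac12$, this contradicts $\sum_{n<t}\psi(y_n)\le2t\varepsilon$ for large $t$. ∎
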